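# Distance based two-sample tests on high-dimensional spheres: Three kernels suffice for small samples near uniformity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many two-sample tests use the observations only through their interpoint distances. The high-dimensional power of several such tests is known, but much less is known about the power that any of them could attain. We determine it for data on the sphere of radius $\sqrt p$ in $\mathbb R^p$ when the total sample size $n$ is $o(p)$. We assume that the Hessians of the log-densities lie between a fixed negative constant and $1/8$, and that the first three moments are locally close to those of the uniform distribution. The coordinates may be dependent, and the distributions may be asymptotically singular with respect to the uniform one. We prove that the log-likelihood ratio of the whole distance matrix is asymptotically linear in nine numbers, the within-sample and between-sample averages of three polynomial kernels. This gives the exact asymptotic power envelope of all distance based permutation tests, and the efficiency of maximum mean discrepancy (MMD) tests relative to it. When one population is uniform and the other satisfies the Hessian condition, the first three moments determine the detection boundary of all distance based tests, and an MMD test with a cubic kernel attains it. The condition $n=o(p)$ cannot be relaxed to $n=O(p)$. We also prove a lower bound for Euclidean data that compares the standard normal distribution with smooth perturbations of it.

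**MSC2020 subject classifications:** Primary 62H15; secondary 62G10, 62H11, 60B20.

**Keywords and phrases:** Interpoint distances, local asymptotic normality, maximum mean discrepancy, power envelope, two-sample problem.

## 1. Introduction

### 1.1. Two-sample problem and interpoint distances

Two groups of gene expression profiles may contain a few dozen observations with thousands of coordinates each. A common way to test whether such groups have the same distribution is to reduce the pooled sample to its matrix of Euclidean distances. The energy test [26], MMD tests with radial kernels [18], graph based tests [10, 16] and rank tests on distances [3] all do so.

Zhang and Smaga [28] developed MMD tests for unequal sample sizes, with the aim of having good power when the dimension is high and the samples are small. In their experiments, the power depended strongly on the kernel width, particularly when the populations differed in their dependence structure. They left the choice of width open.

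A more basic question lies behind that choice. An MMD statistic keeps three averages from a matrix with $n(n-1)/2$ entries. When it has little power, the cause may be the kernel, the averaging, or the reduction to distances. To tell these apart, one needs to know how much information the distance matrix contains.

### 1.2. Existing results on power in high dimension

Chakraborty and Zhang [8] and Zhu and Shao [29] showed that, for small samples, the usual energy and MMD tests respond essentially to the means and the traces of the covariance matrices. Gao and Shao [17] and Yan and Zhang [27] allowed larger samples. For kernel widths of order $p$, the latter authors found which moments become visible as $n$ grows. These results concern particular statistics and do not limit other functions of the distances.

Optimality among all invariant tests is known for special families. Cutting, Paindaveine and Verdebout [11] proved that the Rayleigh test is locally asymptotically most powerful invariant against Fisher–von Mises–Langevin alternatives. Onatski, Moreira and Hallin [24] obtained the power envelope for a Gaussian spiked covariance matrix, and Cai and Ma [7] found the minimax rate for Gaussian covariance testing. These papers cover sample sizes that we do not, but they use an explicit form of the likelihood. For alternatives with matching moments, Diakonikolas, Kane and Stewart [14] gave lower bounds for a restricted class of algorithms.

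Gram matrices have also been compared with Gaussian matrices. Total variation results hold for independent Gaussian or log-concave coordinates when $n^3\ll p$, up to logarithmic factors [5, 6]. Mikulincer [23] treated dependent coordinates in a weaker distance. The Gaussian approximation fails when $n^3\gg p$ [5], so this approach does not reach most of the range $n=o(p)$.

### 1.3. Goals and results

We look for a description of the attainable power which

- applies to every function of the distances, whatever its form or computational cost;
- holds for each alternative in a nonparametric class with dependent coordinates;
- has exact constants throughout the range $n=o(p)$.

We obtain it for data on a sphere, such as normalized profiles or spatial signs. There are two restrictions on the distributions: a bound on the Hessians of the log-densities, and local closeness of the first three moments to those of the uniform distribution.

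Under these restrictions, Theorem 3.1 shows that three kernels carry asymptotically all the information in the distance matrix. Theorem 3.3 gives the resulting power envelope of permutation tests and the limiting power of MMD tests. If one population is uniform, Theorem 3.2 gives the detection boundary without the closeness condition. Theorem 3.4 shows that the range of sample sizes is sharp. To our knowledge, no such envelope was previously available for a class defined only by curvature and moment conditions.

The proof bounds the second moment of a likelihood ratio averaged over rotations. It uses the ideas of second order concentration [4] and second order Poincaré inequalities [9]. The required second derivatives need not be small on the whole rotation group, so we control them along geodesics that start from typical rotations. Only three kernels appear because a Poincaré inequality forces each cumulant tensor to have squared norm $O(p)$. This step uses polynomials of the kind employed by Liu and Li [21]. The passage from the second moment to the likelihood ratio follows Janson [20].

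Section 2 introduces the notation, and Section 3 states the main results. Section 4 treats Euclidean data, and Section 5 concludes. The proofs are in Appendix A.

## 2. Hypotheses and test statistics

Let $\mathbb S=\{y\in\mathbb R^p:\|y\|^2=p\}$, and let $\omega$ be the uniform distribution on $\mathbb S$. We observe independent samples

$$y_{\alpha1},\dots,y_{\alpha n_\alpha}\overset{\text{i.i.d.}}{\sim}P_\alpha\quad(\alpha=1,2)$$

on $\mathbb S$ and test $H_0:P_1=P_2$. Put $n=n_1+n_2$, and write $y_1,\dots,y_n$ for the pooled sample. All quantities may depend on $p$, and limits are taken as $p\to\infty$.

A test is *distance based* if it is a measurable function of $(\|y_i-y_j\|)_{i<j}$ with values in $[0,1]$. On $\mathbb S$, this is the same as invariance under orthogonal transformations. It is a *permutation test* of level $\epsilon\in(0,1)$ if, for every data set, its average over all reorderings of the pooled sample is at most $\epsilon$. A kernel width chosen from the distances is allowed by these definitions.

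For a kernel $K$, let

$$S_{\alpha\alpha}(K)=\binom{n_\alpha}{2}^{-1}\sum_{i<j}K(y_{\alpha i},y_{\alpha j}),\qquad S_{12}(K)=\frac1{n_1n_2}\sum_{i,j}K(y_{1i},y_{2j}).$$

The MMD statistic, normalized as in [28], is

$$T_n(K)=\frac{n_1n_2}{n}\{S_{11}(K)+S_{22}(K)-2S_{12}(K)\}.$$

Let $N_l$ be the dimension of the space of spherical harmonics of degree $l$. Let $H_l(y)\in\mathbb R^{N_l}$ list an orthonormal basis of this space in $L^2(\omega)$. The kernels

$$K_l(y,y')=N_l^{-1/2}\langle H_l(y),H_l(y')\rangle\quad(l=0,1,\dots)$$

are nonnegative definite and form an orthonormal basis for the functions of $\|y-y'\|$ in $L^2(\omega\otimes\omega)$. With $v=\langle y,y'\rangle/\sqrt p$, we have

$$K_1=v,\qquad K_2=\sqrt{\frac{p+2}{2(p-1)}}\,(v^2-1),\qquad K_3=\sqrt{\frac{p+4}{6(p-1)}}\Big(\frac{p+2}{p}v^3-3v\Big).$$

For independent $y\sim P$ and $y'\sim Q$, set

$$c_l(P,Q)=EK_l(y,y'),\qquad \rho(P)=\sum_{l=1}^3c_l(P,P).$$

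Thus $\rho(P)$ is the squared MMD between $P$ and $\omega$ for the kernel $K_1+K_2+K_3$. It vanishes exactly when $P$ and $\omega$ have the same moments up to order three. If $T^\circ$ denotes the traceless part of a symmetric tensor $T$, then

$$c_1(P,P)=\frac{\|Ey\|^2}{\sqrt p},\qquad c_2(P,P)\sim\frac{\|Eyy^\top-I_p\|_F^2}{\sqrt2\,p},\qquad c_3(P,P)\sim\frac{\|(Ey^{\otimes3})^\circ\|_F^2}{\sqrt6\,p^{3/2}}.$$

## 3. Asymptotic properties

### 3.1. Likelihood ratio of the distance matrix

We first let each observation have its own distribution, which is needed in Section 4. Let $y_i\sim Q_i$ $(i=1,\dots,n)$ be independent, and put

$$c_{l,ij}=c_l(Q_i,Q_j),\qquad \rho_i=\rho(Q_i),$$

$$Z_n=\sum_{l=1}^3\sum_{i<j}c_{l,ij}K_l(y_i,y_j),\qquad I_n^2=\sum_{l=1}^3\sum_{i<j}c_{l,ij}^2 .$$

**Assumption 1.** *Each $y_i$ has a density $f_i=e^{-V_i}$ with respect to $\omega$, where $V_i\in C^2(\mathbb S)$. The eigenvalues of the Riemannian Hessian of $V_i$ lie in $[-1/8,b]$ everywhere, for a constant $b\ge1$ that does not depend on $i$ or $p$.*

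**Assumption 2.** *We have $n/p\to0$.*

**Assumption 3.** *We have $\sum_i\rho_i^2\to0$ and $I_n=O(1)$.*

Assumption 1 holds, for example, if $V_i$ is the restriction of a function $W\in C^2(\mathbb R^p)$ with $2\sup\|D^2W\|_{op}+\|DW(0)\|/\sqrt p\le1/8$. Here $D$ denotes the Euclidean derivative. This covers Fisher–Bingham distributions and smooth Markov random fields with interactions of a fixed small strength. Assumption 3 concerns only the first three moments.

Let $E_0$ denote expectation when all observations are uniform. For $n<p$, the distance matrix determines the sample up to an element of $SO(p)$. Its likelihood ratio with respect to the uniform case is therefore

$$\Lambda_n=\int_{SO(p)}\prod_{i=1}^nf_i(Uy_i)\,dU,$$

where $dU$ is the Haar probability measure.

**Theorem 3.1.** *Under Assumptions 1–3, the laws of the distance matrix under $\omega^{\otimes n}$ and under $Q_1\otimes\dots\otimes Q_n$ are mutually contiguous. Under either of them,*

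$$\log\Lambda_n=Z_n-\tfrac12I_n^2+o_P(1).$$

*If $I_n\to I$, then $Z_n$ converges in distribution to $\mathcal N(0,I^2)$ under the first and to $\mathcal N(I^2,I^2)$ under the second. If $I_n\to0$, the total variation distance between the two laws tends to zero.*

For two samples, $Z_n$ is a linear combination of the nine statistics $S_{11}(K_l),S_{12}(K_l),S_{22}(K_l)$, $l=1,2,3$. In this sense they are asymptotically sufficient. Spanning trees, nearest neighbors and eigenvalues of the distance matrix add nothing to them.

### 3.2. Asymptotic power

We return to two samples. Let $\Phi$ be the standard normal distribution function, and let $z_\epsilon=\Phi^{-1}(1-\epsilon)$.

**Assumption 4.** *We have $n\to\infty$ and $n_1/n\to\tau\in(0,1)$.*

The next result does not require Assumption 3.

**Theorem 3.2.** *Let $P_1=\omega$, and let Assumptions 1, 2 and 4 hold.*

*(a) If $n\rho(P_2)\to0$, then for every sequence of distance based tests, the difference between the rejection probabilities under $(\omega,P_2)$ and $(\omega,\omega)$ tends to zero.*

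*(b) If $n\rho(P_2)\to\infty$, then the power of the permutation test based on $T_n(K_1+K_2+K_3)$ tends to one.*

**Remark 3.1.** Part (a) applies to distributions that are very far apart. Let $P_2$ have potential $V(y)=\frac1{16}\sum_{k=1}^p\cos y^{(k)}+\text{const}$, where $y^{(k)}$ are the coordinates. Assumption 1 holds, and $\rho(P_2)=0$ by symmetry under sign changes and permutations of coordinates. Hence no distance based test has nontrivial power when $n=o(p)$.

Yet one observation distinguishes $P_2$ from $\omega$ with probability tending to one. To see this, consider $(\Delta V-\|\nabla V\|^2)/p$, with the spherical Laplacian and gradient. This function is $O(p^{-1/2})$-Lipschitz, so it concentrates under both laws by (A.1) below. Its mean under $P_2$ is zero. Its mean under $\omega$ tends to $-\{E\sin^2\zeta-(E\zeta\sin\zeta)^2\}/256<0$, where $\zeta\sim\mathcal N(0,1)$.

We now consider local alternatives, for which the finite limits

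$$\gamma_{l,\alpha\beta}=\lim n\,c_l(P_\alpha,P_\beta)\quad(l=1,2,3;\ \alpha,\beta=1,2)\tag{1}$$

exist. Neither population has to be uniform. Define

$$d_l=\gamma_{l,11}+\gamma_{l,22}-2\gamma_{l,12},\qquad e_l=\tau(\gamma_{l,11}-\gamma_{l,12})+(1-\tau)(\gamma_{l,12}-\gamma_{l,22}),$$

$$I_*^2=\sum_{l=1}^3\Big\{\tfrac12\tau^2(1-\tau)^2d_l^2+\tau(1-\tau)e_l^2\Big\}.$$

Let $\bar c_l$ be the average of $c_{l,ij}$ over $i<j$, and put $Z_n^*=\sum_{l=1}^3\sum_{i<j}(c_{l,ij}-\bar c_l)K_l(y_i,y_j)$.

**Theorem 3.3.** *Let Assumptions 1, 2 and 4 and condition (1) hold.*

*(a) Every sequence of distance based permutation tests of level $\epsilon$ has upper limiting power at most $\Phi(I_*-z_\epsilon)$.*

*(b) If $I_*>0$, the permutation test based on $Z_n^*$ attains this bound.*

*(c) Let $K$ be a function of the distance whose expansion in $L^2(\omega\otimes\omega)$ is a constant plus a positive multiple of $\sum_{l\ge1}\beta_{l,p}K_l$. Suppose that $\sum_l\beta_{l,p}^2=1$ and $(\beta_{l,p})_l\to(\beta_l)_l$ in $\ell^2$. Then the power of the permutation test based on $T_n(K)$ tends to*

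$$\Phi\Big(\frac{\tau(1-\tau)}{\sqrt2}\sum_{l=1}^3\beta_ld_l-z_\epsilon\Big).$$

As usual for a power envelope, the test in (b) depends on the alternative.

**Remark 3.2.** The best kernel in (c) has $\beta_l$ proportional to $d_l$ for $l\le3$ and zero otherwise. It attains the envelope if and only if $e_1=e_2=e_3=0$. The terms $e_l$ correspond to the additional contrast introduced by Chen and Friedman [10] for graphs and by Song and Chen [25] for kernels. The theorem shows that, in our setting, no further contrast is needed.

If $P_1=\omega$, the noncentrality of the best MMD test is $\sqrt{\tau/(2-\tau)}\,I_*$. For equal sample sizes, that test needs $\sqrt3$ times as many observations as the best distance based permutation test.

**Remark 3.3.** On $\mathbb S$, the Gaussian kernel $\exp\{-\|y-y'\|^2/(2\sigma^2)\}$ is proportional to $e^{tv}$ with $t=\sqrt p/\sigma^2$. Under $\omega\otimes\omega$, the variable $v$ is uniformly sub-Gaussian and asymptotically standard normal, and the $K_l$ converge to normalized Hermite polynomials. For fixed $t$, this gives $\beta_l=t^l\{l!(e^{t^2}-1)\}^{-1/2}$. For $t\to0$, it gives $\beta=(1,0,0,\dots)$.

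Both widths used in [28] have order $p$ here. A deterministic width of that order has limiting power $\epsilon$ whenever $d_1=0$, however high the envelope is.

**Remark 3.4.** The kernel $K_3$ cannot be omitted. Let $3$ divide $p$, and let $P$ have potential

$$\theta\sum_{k\le p/3}\sin y^{(3k-2)}\sin y^{(3k-1)}\sin y^{(3k)}+\text{const},\qquad\theta\to0.$$

Symmetry gives $c_1(P,P)=c_2(P,P)=0$. With $x=y^{(1)}y^{(2)}y^{(3)}$, changing the sign of $y^{(1)}$ gives $Ex=-E\{x\tanh(\theta\sin y^{(1)}\sin y^{(2)}\sin y^{(3)})\}$.

The logarithmic Sobolev and Talagrand inequalities [2] bound the squared Wasserstein distance from $P$ to $\omega$ by $C\theta^2p$. By exchangeability, the first triple is therefore asymptotically standard normal, and it has sub-Gaussian tails by (A.1). Hence $Ex\sim-\theta e^{-3/2}$, and $c_3(P,P)$ is asymptotic to a positive multiple of $\theta^2/\sqrt p$. If $\sqrt p\ll n\ll p$, the choice $\theta^2=\sqrt p/n$ gives an alternative $(\omega,P)$ with $d_1=d_2=0<d_3$.

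The last result of this section shows that Assumption 2 is sharp. It uses a hidden direction, as in [14].

**Theorem 3.4.** *There are distributions $P_2$ that satisfy Assumption 1, have $\rho(P_2)=0$, and have the following property. For each $\epsilon$ there is a constant $C_\epsilon$ such that, if $\min(n_1,n_2)\ge C_\epsilon p$, some distance based test has level $\epsilon$ under every null distribution on $\mathbb S$ and has power tending to one under $(\omega,P_2)$.*

## 4. Observations in Euclidean space

For independent nonzero observations in $\mathbb R^p$, the directions are conditionally independent given the norms. Theorem 3.1 can thus be applied conditionally. We give one consequence.

Let $P_1=\mathcal N(0,I_p)$. Let $P_2$ have a density proportional to $\exp\{-\|y\|^2/2-W(y)\}$, where $W\in C^2(\mathbb R^p)$ satisfies

$$\sup\|D^2W\|_{op}\le\frac1{32},\qquad \|DW(0)\|\le\frac{\sqrt p}{32}.\tag{2}$$

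For $y\sim P_2$, put $r=\|y\|$ and $s=\sqrt p\,y/r$, and let $s'$ be an independent copy of $s$. Let $h$ be the Hellinger distance between the laws of the norm under $P_1$ and $P_2$. Define

$$J=h^2+p^{-1/2}E\|E(s\mid r)\|^2+EK_2(s,s')+EK_3(s,s').$$

**Theorem 4.1.** *Assume (2), $n_2/p\to0$ and $n_2J\to0$, with $n_1$ arbitrary. For every sequence of rotation invariant tests, the difference between the rejection probabilities under $(P_1,P_2)$ and $(P_1,P_1)$ tends to zero. This includes all tests based on interpoint distances.*

In this model, any power must therefore come from the law of the norm, the regression of the direction on the norm, or the second and third moments of the direction.

## 5. Concluding remarks

Under our assumptions, the three possible causes of low power in Section 1.1 can be separated. The reduction to distances loses everything beyond the third moments. Averaging three kernels within and between the samples loses nothing more. The remaining loss of an MMD test comes from its kernel and its use of a single contrast, and Theorem 3.3 gives that loss exactly.

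Some regularity is necessary. The uniform distribution on $\{-1,1\}^p$ has $\rho=0$, but a single inner product distinguishes it from $\omega$. The constant $1/8$ in Assumption 1 has not been optimized. We do not know whether a Poincaré inequality and an arbitrary fixed Hessian bound would suffice. We also do not treat two populations that are close to each other but whose first three moments are far from those of $\omega$.

## Appendix A: Proofs

Throughout, $p$ is large. The letters $C,c$ denote positive constants that do not depend on $n$, $p$ or the index of an observation. Tensor norms are Frobenius norms.

**Concentration on the sphere.** The Ricci curvature of $\mathbb S$ is $1-2/p$. Consider a density proportional to $e^{-V}$ with $\operatorname{Hess}V\ge-\theta$, and put $\lambda=1-2/p-\theta>0$. The Bakry–Émery criterion [2] gives

$$\operatorname{var}g\le\lambda^{-1}E\|\nabla g\|^2,\qquad Ee^{g-Eg}\le\exp\{\sup\|\nabla g\|^2/(2\lambda)\}.\tag{A.1}$$

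We use only $\theta\le1/4$, so $\lambda^{-1}\le2$.

**Spherical harmonics.** The following facts are standard [12]. We have $N_l=(2l+p-2)(l+p-3)!/\{l!(p-2)!\}$, and hence

$$\frac{p^l}{l!}\le N_l\le p^l,\qquad N_l\ge\binom{l+p-2}{l},\qquad \frac{p-2}{l+1}\le\frac{N_{l+1}}{N_l}\le p.\tag{A.2}$$

A homogeneous harmonic polynomial $g$ of degree $l$ with $\int g^2d\omega=1$ satisfies

$$\int\|\nabla g\|^2d\omega=\frac{l(l+p-2)}p,\qquad \int\|Dg\|^2d\omega=\frac{l(2l+p-2)}p.\tag{A.3}$$

In Lemmas A.1–A.3, $y$ and $y'$ are independent with a common density $f=e^{-V}$ that satisfies Assumption 1. Write

$$a_l=\|EH_l(y)\|^2,\qquad c_l=a_l/\sqrt{N_l},\qquad\rho=c_1+c_2+c_3,\qquad\eta=\rho^2+1/p.$$

Then $a_0=c_0=1$, and $a_l$ is the squared norm of the degree $l$ component of $f$. With $\Theta_l=\prod_{0\le i<l}(1+2i/p)$, the Funk–Hecke formula gives

$$a_l=\frac{\Theta_l}{l!}\|(Ey^{\otimes l})^\circ\|^2,\qquad Ev^m=\sum_{l+2j=m}\frac{m!}{2^jj!\,\Theta_{l+j}}\frac{a_l}{p^{l/2}}.\tag{A.4}$$

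Applying (A.1) first to $y$ and then to $y'$ gives

$$Ee^{t(v-c_1)}\le\exp\Big\{\frac{t^2(1+\|Ey\|^2/p)}{2(7/8-2/p)}\Big\}\quad(t\in\mathbb R).\tag{A.5}$$

Along a great circle, $V$ has period $2\pi\sqrt p$ and second derivative at least $-1/8$. Taylor's formula over one period yields

$$\|\nabla V\|\le\pi\sqrt p/8.\tag{A.6}$$

**The rotation group.** Give $SO(p)$ the Riemannian metric induced by the Frobenius norm. For skew-symmetric $A$, write $\partial_Ag(U)=\frac d{dt}g(e^{tA}U)|_{t=0}$. For an orthonormal basis $(A_k)$ of the skew-symmetric matrices, put $\nabla g=(\partial_{A_k}g)_k$ and $\mathcal L=\sum_k\partial_{A_k}^2$.

The Markov semigroup $e^{t\mathcal L}$ commutes with each $\partial_A$. Matrix coefficients of the representation on harmonics of degree $l$ are eigenfunctions of $-\mathcal L$ with eigenvalue $l(l+p-2)/2$. Two rotations at distance $R$ differ by a factor $e^A$ with $\|A\|_F=R$ and $\|A\|_{op}\le\pi$. The Ricci curvature is $(p-2)/4$, so under Haar measure [1, Section 4.4]

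$$\operatorname{var}g\le\frac CpE\|\nabla g\|^2,\qquad P\{\operatorname{dist}(U,\mathcal G)\ge t\}\le2e^{-cpt^2}\quad\text{if }P(\mathcal G)\ge\tfrac12.\tag{A.7}$$

**Lemma A.1.** *For each fixed $l\ge1$, $\|\operatorname{cov}H_l(y)\|_{op}\le C_l(a_0+\dots+a_{l-1})$. The cumulant tensors of $y$ satisfy $\|\kappa_{k+1}\|^2\le2^k(k!)^2p$ for all $k\ge1$.*

*Proof.* For a harmonic polynomial $g$ of degree $l$, (A.1) gives $\operatorname{var}g\le2\sum_jE(D_jg)^2$. Each $D_jg$ is harmonic of degree $l-1$. By (A.3),

$$\|\operatorname{cov}H_l\|_{op}\le C_l(\|\operatorname{cov}H_{l-1}\|_{op}+a_{l-1}),$$

and the first claim follows by induction.

Define symmetric tensors $B_k(y)$ by

$$\frac{e^{\langle t,y\rangle}}{Ee^{\langle t,y\rangle}}=\sum_{k\ge0}\frac{\langle B_k(y),t^{\otimes k}\rangle}{k!}.$$

For $k\ge1$ and symmetric $T$, we have $EB_k=0$ and $D_j\langle T,B_k\rangle=k\langle T_j,B_{k-1}\rangle$, where $T_j$ is the $j$th slice of $T$. Iterating (A.1) gives $E\langle T,B_k\rangle^2\le2^k(k!)^2\|T\|^2$. Differentiating the cumulant generating function gives $\kappa_{k+1}=E(y\otimes B_k)$. By the Cauchy–Schwarz inequality, its $j$th slice has squared norm at most $2^k(k!)^2E(y^{(j)})^2$. Summing over $j$ proves the claim. □

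**Lemma A.2.** *There is an absolute constant $\eta_0>0$ such that $\eta\le\eta_0$ implies $\sum_{l\ge4}l^3c_l\le C\eta$.*

*Proof.* We treat three ranges of degrees.

*Small degrees.* For a symmetric tensor $T$ of order $k$, put $|T|=p^{-k/4}\|T^\circ\|$. Identify symmetric tensors with homogeneous polynomials in $t$. Then $T\mapsto T^\circ$ is the orthogonal projection that annihilates multiples of $\|t\|^2$. It follows that $|\operatorname{sym}(T\otimes T')|\le|T|\,|T'|$.

For $k\le3$, (A.4) gives $|Ey^{\otimes k}|\le C\sqrt\rho$. Expressing cumulants through moments, we obtain $|\kappa_k|\le C\eta^{1/4}$. For $k\ge4$, Lemma A.1 gives

$$|\kappa_k|\le(2k)^kp^{1/2-k/4}\le(2k)^k\eta^{k/4-1/2}.$$

In both cases, the exponent of $\eta$ is at least $k/12$.

The moment tensor of order $l$ is a sum, over at most $l^l$ set partitions, of products of cumulants. If $l\ge4$, each partition has a block of size at least four or has at least two blocks. Its total exponent is thus at least $\max(1/2,l/12)$. By (A.2), (A.4) and $\Theta_l\le(2l)^l$,

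$$c_l\le(Cl)^{5l}\eta^{\max(1,l/6)}\quad(l\ge4).\tag{A.8}$$

*Degrees up to $p/5$.* For small $\eta_0$, we have $c_1\le1$ and $\|Ey\|^2/p\le p^{-1/2}$. Since $8/7<1.15$, (A.5) gives $Ee^{tv}\le C\exp(1.15\,t^2/2)$. Consequently $E|v|^m\le C(1.15\,m/e)^{m/2}$.

All terms in the second identity of (A.4) are nonnegative. Take $m=3l$ and keep the term of degree $l$, for which $j=l$. This gives

$$c_l\le\frac{2^l(l!)^{3/2}\Theta_{2l}}{(3l)!}E|v|^{3l}.$$

For $l\le p/5$, we have $\Theta_{2l}\le(1+2l/p)^{2l}\le1.96^l$. Stirling's formula now yields

$$c_l\le Cl^{3/4}\{3.92\,(1.15/3)^{3/2}\}^l\le C(0.94)^l.\tag{A.9}$$

*Degrees above $p/5$.* Let $\chi(t)=\log\int e^{-tV}d\omega$, so that $\chi(0)=\chi(1)=0$. For $0\le t\le2$, (A.1) and (A.6) give

$$\chi''(t)\le\frac{\pi^2p/64}{3/4-2/p}\le0.21p.$$

Therefore $\sum_la_l=e^{\chi(2)}\le e^{0.21p}$.

The ratio $l^6/\binom{l+p-2}{l}$ decreases for $l>p/5$. At the first such $l$, the binomial coefficient exceeds $e^{0.53p}$, because $1.2\log1.2-0.2\log0.2>0.54$. Hence

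$$\sum_{l>p/5}l^3c_l\le Cp^3e^{-0.05p}\le C/p.\tag{A.10}$$

Finally, take $L=C'\log(1/\eta)$ with $C'$ large. By (A.9) and (A.10), the degrees above $L$ contribute at most $C\eta$. By (A.8), so do the degrees from $4$ to $12$. For $12<l\le L$, (A.8) gives $c_l\le\eta\{(CL)^5\eta^{1/12}\}^l\le\eta2^{-l}$ when $\eta_0$ is small. □

We next study the overlap of $f$ with its rotations. Define

$$e^{\psi(U)}=1+F(U)=\int f(y)f(Uy)\,\omega(dy).$$

Let $E_U$ denote expectation for $z\in\mathbb S$ with density $e^{-\psi(U)}f(z)f(U^{-1}z)$. Put

$$G(z)=(z,\nabla V(z))\in\mathbb R^{2p},\qquad M(U)=\|E_UG\|.$$

**Lemma A.3.** *Let $A,A'$ be skew-symmetric matrices.*

*(a) We have $|\partial_{A'}\partial_A\psi|\le C(1+M^2)\|A\|_F\|A'\|_F$.*

*(b) If $\|A\|_{op}\le\pi$ and $0\le t\le1$, then*

$$M(e^{tA}U)\le C\{M(U)+\|A\|_F\},$$

$$|\psi(e^AU)-\psi(U)-\partial_A\psi(U)|\le C\{1+M(U)^2\}\|A\|_F^2.$$

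*(c) If $\eta$ is sufficiently small, then $\int(1+F)^2M^2\,dU\le C\sqrt p\,(\rho+1/p)$.*

*Proof.* Put $\xi_A(z)=\langle\nabla V(z),Az\rangle$. For a $C^1$ function $g$, write $E_Ug=e^{-\psi(U)}\int g(Uy)f(Uy)f(y)\,\omega(dy)$ and differentiate. We obtain

$$\partial_A\psi=-E_U\xi_A,\qquad \partial_AE_Ug=E_U\langle\nabla g,Az\rangle-\operatorname{cov}_U(g,\xi_A).\tag{A.11}$$

The potential defining $E_U$ has Hessian at least $-1/4$, so (A.1) holds for every $U$.

The derivative of the $\mathbb R^p$-valued map $\nabla V$ in a tangent direction $u$ is $(\operatorname{Hess}V)u-\langle\nabla V,u\rangle z/p$. By (A.6), $G$ is therefore $C$-Lipschitz, and $\|\operatorname{cov}_UG\|_{op}\le C$. Also, $\|\nabla\xi_A\|\le b\|Az\|+\|A\nabla V\|$. With $[A]=\|A\|_F+\|A\|_{op}M(U)$, it follows that

$$E_U\|Az\|^2+E_U\|\nabla\xi_A\|^2\le C[A]^2.$$

Substituting in (A.11) and using (A.1), we get

$$|\partial_{A'}\partial_A\psi|\le C[A][A'],\qquad\|\partial_AE_UG\|\le C[A].\tag{A.12}$$

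This proves (a). The second bound and Gronwall's inequality give the first assertion of (b). Along the path $e^{tA}U$, the first bound then gives

$$|\partial_A^2\psi|\le C\big[\|A\|_F^2+\|A\|_{op}^2\{M(U)^2+\|A\|_F^2\}\big].$$

Since $\|A\|_{op}\le\min(\pi,\|A\|_F)$, Taylor's formula completes (b).

For (c), let $\Pi_l$ be the coordinatewise projection on harmonics of degree $l$. Schur orthogonality gives

$$\int(1+F)^2M^2\,dU=\sum_{l\ge0}\frac{a_l}{N_l}\|\Pi_l(Gf)\|_{L^2(\omega)}^2,\qquad Gf=(zf,-\nabla f).$$

Let $g$ be harmonic of degree $k$ with unit norm. Then $zg$ is the sum of $pDg/(2k+p-2)$, which has degree $k-1$, and a vector of harmonics of degree $k+1$. By (A.3), their squared norms are at most $k$ and $p$, respectively. The vector $\nabla g=Dg-kzg/p$ involves the same two degrees and has squared norm at most $k^2$. With $a_{-1}=0$, we obtain

$$\|\Pi_l(Gf)\|^2\le C(l+1)^2(pa_{l-1}+a_{l+1}).$$

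By (A.2), the integral in (c) is at most $C\sqrt p\sum_{l\ge0}(l+1)^3c_lc_{l+1}$. Lemma A.2 shows that all $c_l$ are at most one and that this sum is at most $C(\rho+1/p)$. □

**Lemma A.4.** *Under Assumptions 1–3, if $I_n\to I$, then $\limsup E_0\Lambda_n^2\le e^{I^2}$.*

*Proof.* Define $F_i,\psi_i,M_i,\eta_i$ from $f_i$, and let $\Psi=\sum_i\psi_i$. In this proof, $E$ and the norms $\|\cdot\|_q$ refer to Haar measure. By Fubini's theorem, $E_0\Lambda_n^2=Ee^\Psi$.

*Step 1: typical rotations.* Schur orthogonality gives $EF_i=0$ and

$$EF_iF_j=\sum_{l\ge1}c_{l,ij}^2,\qquad E\langle\nabla F_i,\nabla F_j\rangle=\sum_{l\ge1}\frac{l(l+p-2)}2c_{l,ij}^2.$$

We have $c_{l,ij}^2\le c_{l,ii}c_{l,jj}$ and $\sum_i\eta_i=\sum_i\rho_i^2+n/p\to0$. Lemma A.2 therefore gives

$$\sum_{i,j}\sum_{l\ge4}l^2c_{l,ij}^2\le C\Big(\sum_i\eta_i\Big)^2\to0.\tag{A.13}$$

It follows that

$$E\Big(\sum_iF_i\Big)^2\to2I^2,\qquad E\Big\|\sum_i\nabla F_i\Big\|^2=O(p),$$

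$$\sum_iEF_i^2\to0,\qquad\sum_iE\|\nabla F_i\|^2=o(p).$$

In particular, $\max_i|F_i|\le1/2$ with probability tending to one. On this event,

$$\Big|\Psi-\sum_iF_i\Big|\le\sum_iF_i^2,\qquad\Big\|\nabla\Psi-\sum_i\nabla F_i\Big\|\le2\sum_i|F_i|\,\|\nabla F_i\|.$$

Thus $\Psi=\sum_iF_i+o_P(1)=O_P(1)$ and $\|\nabla\Psi\|=O_P(\sqrt p)$.

Put $\Xi=\sum_i(1+M_i^2)$. Since $\sum_i\rho_i=o(\sqrt n)$, Lemma A.3(c) gives $\Xi=o_P(p)$. Hence there are a constant $C_0$, numbers $\delta_n\to0$ and closed sets $\mathcal G_n$ of probability at least $1/2$ on which

$$|\Psi|\le C_0,\qquad\|\nabla\Psi\|\le C_0\sqrt p,\qquad\Xi\le\delta_np.$$

Note that this forces $n\le\delta_np$.

*Step 2: all rotations.* Let $R=\operatorname{dist}(U,\mathcal G_n)$, and join $U$ to a nearest point of $\mathcal G_n$ by a shortest geodesic. Summing the bounds of Lemma A.3(b) over $i$ gives $\Xi\le C\delta_np(1+R^2)$ along this geodesic, and

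$$|\Psi(U)|\le C_0+C_0\sqrt p\,R+C\delta_npR^2.$$

Integrating Lemma A.3(a) along the geodesic gives

$$\|\nabla\Psi(U)\|\le C_0\sqrt p+C\delta_np(1+R^2)R.$$

By (A.7), $\sqrt p\,R$ is uniformly sub-Gaussian. Since $\delta_n\to0$, we conclude that

$$Ee^{4|\Psi|}=O(1),\qquad\|\nabla\Psi\|_4=O(\sqrt p),\qquad\|\Xi\|_4=o(p).\tag{A.14}$$

Thus $\Psi^2$ is uniformly integrable, and Step 1 yields $\limsup E\Psi^2\le2I^2$. Also $E\Psi\le\sum_iEF_i=0$.

*Step 3: the exact constant.* Fix $t_0>0$ and define

$$\widetilde\Psi=\int_0^{t_0/p}e^{t\mathcal L}\Psi\,dt,\qquad\Gamma=\langle\nabla\Psi,\nabla\widetilde\Psi\rangle.$$

Then $-\mathcal L\widetilde\Psi=\Psi-e^{t_0\mathcal L/p}\Psi$. Integration by parts gives

$$E\Gamma=E\{\Psi(\Psi-e^{t_0\mathcal L/p}\Psi)\}\le E\Psi^2.$$

The semigroup commutes with derivatives and is an averaging operator. Hence $\|\nabla\widetilde\Psi\|_4\le(t_0/p)\|\nabla\Psi\|_4$. In the same way, by Lemma A.3(a), the operator norm of the matrix of second derivatives of $\widetilde\Psi$ has $L^4$ norm at most $C(t_0/p)\|\Xi\|_4$. The product rule and (A.14) give

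$$\|\nabla\Gamma\|_2\le C(t_0/p)\|\Xi\|_4\|\nabla\Psi\|_4=o(\sqrt p).$$

By (A.7), $\operatorname{var}\Gamma\to0$ and $\|e^{t_0\mathcal L/p}\Psi-E\Psi\|_2\le Ce^{-ct_0}$.

Let $m(u)=Ee^{u\Psi}$. Integrating by parts and using (A.14), we obtain, uniformly for $0\le u\le1$,

$$m'(u)=E\{e^{u\Psi}e^{t_0\mathcal L/p}\Psi\}+uE(\Gamma e^{u\Psi})\le2I^2u\,m(u)+Ce^{-ct_0}+o(1).$$

Here $C$ does not depend on $t_0$. Since $m(0)=1$, it follows that $\limsup m(1)\le e^{I^2}(1+Ce^{-ct_0})$. Letting $t_0\to\infty$ completes the proof. □

**Lemma A.5.** *Let Assumptions 1–3 hold, and fix $L$. Let $(u_{l,ij})_{i,j}$, $1\le l\le L$, be symmetric matrices with zero diagonal, and put $u_{ij}=(\sum_lu_{l,ij}^2)^{1/2}$. If $\sum_{i<j}u_{ij}^2\to\varsigma^2<\infty$ and $\max_i\sum_ju_{ij}^2\to0$, then*

$$\sum_{l=1}^L\sum_{i<j}u_{l,ij}\{K_l(y_i,y_j)-c_{l,ij}\}\xrightarrow{d}\mathcal N(0,\varsigma^2).$$

*Proof.* By Lemma A.2, $c_{l,ij}\to0$ uniformly in $i,j$ and $l\ge1$. Lemma A.1 and (A.2) then give

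$$N_l^{-1/2}\|\operatorname{cov}H_l(y_i)\|_{op}\le Cp^{-1/2}\quad(l\le L).\tag{A.15}$$

Consider the Hoeffding decomposition of the sum. The variance of its linear part of degree $l$ is at most

$$Cp^{-1/2}\sum_{i,j,k}u_{l,ij}u_{l,ik}c_{l,jk}.$$

This tends to zero, because the matrices $(u_{l,ij})$ and $(c_{l,ij})$ have bounded Frobenius norms. For the latter, this follows from Assumption 3 and (A.13).

Write the degenerate part as $\sum_{i<j}W_{ij}$. Any product of at most four of $K_1,\dots,K_L$ has an expansion in $K_0,\dots,K_{4L}$ with bounded coefficients, since its $L^2(\omega\otimes\omega)$ norm is bounded. Its expectation under $Q_i\otimes Q_j$ therefore differs from that under $\omega\otimes\omega$ by $o(1)$, uniformly in $i\ne j$. Together with (A.15), this gives

$$EW_{ij}^2=(1+o(1))u_{ij}^2,\qquad EW_{ij}^4\le Cu_{ij}^4.$$

The case $\varsigma=0$ follows from Chebyshev's inequality.

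For $\varsigma>0$, we use de Jong [13, Proposition 3.2]. It gives asymptotic normality of a degenerate sum whose variance has a positive limit, provided the three sums

$$\sum EW_{ij}^4,\qquad\sum EW_{ij}^2W_{ik}^2,\qquad\sum EW_{ij}W_{jk}W_{km}W_{mi},$$

taken over distinct indices, tend to zero. The first two are at most $C\sum_i(\sum_ju_{ij}^2)^2\to0$.

For the third, regard $W_{ij}$ as an integral operator from $L^2(Q_j)$ to $L^2(Q_i)$. Its Hilbert–Schmidt norm is at most $Cu_{ij}$, and its operator norm is at most $Cp^{-1/2}u_{ij}$ by (A.15). Each summand is the trace of a product of four such operators. Its absolute value is at most $Cp^{-1}u_{ij}u_{jk}u_{km}u_{mi}$, so the sum is $O(1/p)$. □

**Proof of Theorem 3.1.** By passing to subsequences, we may assume that $I_n\to I$. Each matrix $(c_{l,ij})$ is nonnegative definite with bounded operator norm. Hence $\sum_jc_{l,ij}^2\le Cc_{l,ii}\to0$ uniformly in $i$. Apply Lemma A.5 with the weights $c_{l,ij}$ $(i\ne j,\ l\le3)$, once to uniform observations and once to $Q_1,\dots,Q_n$. This gives the two limits of $Z_n$.

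Let $\ell(x)=e^{x-I^2/2}$, $\ell_k=\min(\ell,k)$ and $\zeta\sim\mathcal N(0,I^2)$. Since $Z_n$ is a function of the distances, its limit under the alternative gives $E_0\{\Lambda_n\ell_k(Z_n)\}\to E\{\ell(\zeta)\ell_k(\zeta)\}$. Lemma A.4 and $E\ell(\zeta)^2=e^{I^2}$ imply

$$\limsup E_0\{\Lambda_n-\ell_k(Z_n)\}^2\le E\{\ell(\zeta)-\ell_k(\zeta)\}^2.$$

The right side tends to zero as $k\to\infty$. Since $Z_n$ is tight, the expansion of $\log\Lambda_n$ follows under uniformity. Le Cam's first lemma gives mutual contiguity, which transfers the expansion to the alternative. If $I=0$, the display with $k=1$ gives $E_0(\Lambda_n-1)^2\to0$, which proves the total variation statement. □

**Proof of Theorem 3.2.** Write $\rho=\rho(P_2)$ and $c_l=c_l(P_2,P_2)$. In (a), $\sum_i\rho_i^2\to0$ and $I_n\le n\rho\to0$, so Theorem 3.1 applies.

For (b), let $K=K_1+K_2+K_3$, and let $B^2$ be the largest of its second moments under $P_\alpha\otimes P_\beta$. By (A.5), $B\le C(1+c_1)^3$ and $c_3\ge c_1^3/C-C(1+c_1)$. Hence $B\le C(1+\rho)$, and $n\rho/B\to\infty$.

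We have $ET_n(K)=n_1n_2\rho/n$. The covariance operators of the feature map of $K$ have norm at most $B$. The Hoeffding decomposition therefore gives $\operatorname{var}T_n(K)\le C(B^2+n\rho B)$, so $T_n(K)/ET_n(K)\to1$ in probability.

Write $T_n(K)=\sum_{i\ne j}w_{ij}K(y_i,y_j)$. The symmetric weights have zero row sums, and $\sum w_{ij}^2=O(1)$. By the permutation moment formulas [22], the permutation distribution has mean zero and variance at most

$$\frac2{n(n-3)}\sum_{i\ne j}w_{ij}^2\sum_{i\ne j}K(y_i,y_j)^2=O_P(B^2).$$

The critical value is thus $O_P(B)$, which proves (b). □

**Proof of Theorem 3.3.** Condition (1) gives $c_{l,ij}=O(1/n)$ for $l\le3$, so Assumption 3 holds. Write $Z_n=\bar Z_n+Z_n^*$. The statistic $\bar Z_n$ is invariant under reordering, and its weights are orthogonal to those of $Z_n^*$.

Let $\alpha,\alpha'$ be independent labels, each equal to $1$ with probability $\tau$ and to $2$ otherwise. Splitting $\gamma_{l,\alpha\alpha'}$ into two main effects and an interaction gives

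$$\sum_{l\le3}\sum_{i<j}(c_{l,ij}-\bar c_l)^2\to\frac12\sum_{l\le3}\operatorname{var}\gamma_{l,\alpha\alpha'}=I_*^2.$$

By Lemma A.5, under uniformity $(\bar Z_n,Z_n^*)$ converges to a pair of independent centered normal variables. Denote their variances by $\bar I^2$ and $I_*^2$. Under the alternative, $Z_n^*\to\mathcal N(I_*^2,I_*^2)$.

(a) Let $\bar\ell=\min\{e^{\bar Z_n-\bar I^2/2},k\}$ and $\ell^*=\min\{e^{Z_n^*-I_*^2/2},k\}$. By Theorem 3.1 and the boundedness of $E_0\Lambda_n^2$,

$$\lim_{k\to\infty}\limsup E_0|\Lambda_n-\bar\ell\ell^*|=0.$$

For a permutation test $\varphi$, exchangeability under uniformity gives $E_0(\varphi\bar\ell)\le\epsilon E_0\bar\ell$. With $q=\exp(I_*z_\epsilon-I_*^2/2)$, we have

$$E_0(\varphi\bar\ell\ell^*)\le E_0\{\bar\ell(\ell^*-q)_+\}+q\epsilon E_0\bar\ell.$$

Let $p\to\infty$ and then $k\to\infty$. The upper limiting power is at most

$$E(e^{I_*\zeta-I_*^2/2}-q)_++q\epsilon=\Phi(I_*-z_\epsilon),\qquad\zeta\sim\mathcal N(0,1).$$

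(b) For each $l$, the weights of $Z_n^*$ are $O(1/n)$, depend only on the two sample labels, and sum to zero. Take two independent uniform reorderings. The empirical joint distribution of the two resulting labelings converges in probability to a product distribution. The inner product of the two weight arrays therefore tends to zero in probability.

Apply Lemma A.5 conditionally on the reorderings. Under uniformity, the two reordered statistics converge to independent $\mathcal N(0,I_*^2)$ variables. By Hoeffding's criterion [19], the permutation distribution then converges in probability to $\mathcal N(0,I_*^2)$. The critical value tends to $I_*z_\epsilon$, and by contiguity it does so under the alternative too. This proves (b).

(c) The additive constant and the positive factor do not affect the test, so assume $K=\sum_{l\ge1}\beta_{l,p}K_l$. Written as a sum over $i<j$, $T_n$ has weights that are $O(1/n)$, depend only on the labels, and sum to zero. Their sum of squares tends to $2$.

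Under uniformity, the part of $T_n(K)$ with degrees above $L$ has variance at most $C\sum_{l>L}\beta_{l,p}^2$, for every ordering. It is negligible as $p\to\infty$ and then $L\to\infty$. Since $E_0\Lambda_n^2$ is bounded, it is also negligible under the alternative. For fixed $l\ge4$, Lemma A.2 gives $ET_n(K_l)=O(1/n+n/p)\to0$. Lemma A.5 now yields

$$T_n(K)\xrightarrow{d}\mathcal N\Big(\tau(1-\tau)\sum_{l\le3}\beta_ld_l,\ 2\Big).$$

The argument for (b) shows that the critical value tends to $\sqrt2z_\epsilon$. □

**Proof of Theorem 3.4.** Choose $A_p,B_p$ so that $g(x)=\cos x-A_p-B_p\cos2x$ is orthogonal to $1$ and $x^2$ under the law of $y^{(1)}$ for $y\sim\omega$. This law converges to $\mathcal N(0,1)$ with all moments, and $\operatorname{cov}(\cos2\zeta,\zeta^2)=-4e^{-2}\ne0$ for standard normal $\zeta$. Hence $A_p$ and $B_p$ are bounded, and $\int g(y^{(1)})^2d\omega\ge c_0>0$ for large $p$.

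Let $P_2$ have density $1+\theta g(y^{(1)})$, with a fixed small $\theta>0$. The function $g$ and its first two derivatives are bounded, so Assumption 1 holds. The harmonic components of this density depend only on $y^{(1)}$. Those of degrees one and three vanish by parity, and that of degree two vanishes by construction. Thus $\rho(P_2)=0$.

The statistic

$$D_n=\sup_{\|u\|=1}\Big|\frac1{n_1}\sum_ig(\langle u,y_{1i}\rangle)-\frac1{n_2}\sum_jg(\langle u,y_{2j}\rangle)\Big|$$

is orthogonally invariant, and hence distance based. Under any null distribution on $\mathbb S$, symmetrization and the contraction principle give $ED_n\le C\{p/\min(n_1,n_2)\}^{1/2}$. Under $(\omega,P_2)$, taking $u$ to be the first coordinate vector gives $D_n\ge\theta c_0-o_P(1)$. The test that rejects when $D_n>\theta c_0/2$ has the stated properties if $C_\epsilon$ is large. □

**Proof of Theorem 4.1.** Integration by parts gives $E\langle y,y+DW(y)\rangle=p$ under $P_2$. By (2), this implies $(Er^2)^{1/2}\le32\sqrt p/31$. The law $P_2$ is $31/32$-strongly log-concave, so it satisfies the Euclidean versions of (A.1). With $r_*=1.1\sqrt p$, we obtain $P(r>r_*)\le e^{-cp}$.

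Given $r$, the direction $s$ has potential $V_r(s)=W(rs/\sqrt p)$, up to a constant. On the tangent space,

$$\operatorname{Hess}V_r=\frac{r^2}pD^2W(y)-\frac{\langle DW(y),y\rangle}p\operatorname{Id}.$$

For $r\le r_*$, its operator norm is at most $(2\cdot1.21+1.1)/32<1/8$. Thus the conditional law satisfies Assumption 1.

Put $t_l(r)=E\{H_l(s)\mid r\}$. Then $t_l'(r)=-\operatorname{cov}\{H_l(s),\partial_rV_r(s)\mid r\}$. For $r\le r_*$, the function $\partial_rV_r$ is $C$-Lipschitz in $s$ by (2). Inequality (A.1) and Lemma A.1 give

$$\|t_l'(r)\|^2\le C\Big\{1+\sum_{1\le j<l}\|t_j(r)\|^2\Big\}\quad(l=2,3).$$

Let $\tilde r=\min(r,r_*)$ and $q_l=N_l^{-1/2}E\|t_l(\tilde r)\|^2$. Since $\|t_l\|^2\le N_l\le p^3$, replacing $\tilde r$ by $r$ in these expectations causes only exponentially small errors. In particular, $q_1\le J+C/p$. For $l=2,3$, apply the Poincaré inequality of $P_2$ to each coordinate of $t_l(\tilde r)$. Since $N_l^{-1/2}\|Et_l(r)\|^2=EK_l(s,s')$, this gives

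$$q_l\le EK_l(s,s')+C\Big(\frac1p+\sum_{1\le j<l}q_j\Big).$$

Therefore $n_2(q_1+q_2+q_3)\le Cn_2(J+1/p)\to0$.

By Markov's inequality, there are numbers $\delta_n\to0$ such that the following holds with probability tending to one. All norms in the second sample are at most $r_*$, and the conditional laws of the directions satisfy $\sum_i\rho_i\le\delta_n$. On this event, $\sum_i\rho_i^2\le\delta_n^2$ and $I_{n_2}\le\delta_n$.

Theorem 3.1 applies to every sequence of norm configurations in this event, so its total variation conclusion holds uniformly over them. After a common Haar rotation, the conditional law of the directions is thus within $o(1)$ of $\omega^{\otimes n_2}$. The joint laws of the norms under $P_1$ and $P_2$ differ by at most $C\sqrt{n_2}\,h\to0$. Hence the randomly rotated second sample is within $o(1)$ of $P_1^{\otimes n_2}$ in total variation.

The first sample has a rotation invariant law and is independent of the second. Rotating the second sample therefore does not change the rejection probability of an invariant test. This completes the proof. □
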